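# Distributed Renaming and Consensus with Worst-Case Subquadratic Bits, without Signatures or Shared Randomness

Claude

*Autonomous unpublished manuscript*

## Abstract

Strong renaming asks $n$ nodes with identities from a polynomial namespace to choose distinct new identities from $[n]$. We study this problem and binary consensus in a synchronous complete network whose nodes do not know one another's identities. Without shared randomness, the known communication bounds become quadratic when a constant fraction of the nodes are Byzantine and flood the network.

We show that quadratic communication can be avoided without signatures, private channels, or shared randomness. The adversary is static, has full information, controls fewer than $(1/3-\delta)n$ nodes for a constant $\delta>0$, and may send any number of messages. Our algorithms solve committee election, strong order-preserving renaming, and consensus with high probability, and correct nodes send $\tilde O(n^{3/2})$ bits in total. They take polylogarithmically many rounds if a link carries $\tilde O(\sqrt n)$ bits per round, and $\tilde O(\sqrt n)$ rounds if it carries $O(\log n)$ bits. A variant takes polylogarithmically many rounds on $O(\log n)$-bit links and sends $\tilde O(n^{7/4})$ bits. Local computation is unrestricted. The main tool lets a large set of nodes exchange almost all of their values through untrusted collectors, although each node reaches only a few random members of the set directly.

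## 1 Introduction

In *renaming* [1], each of $n$ nodes starts with a unique identity in $[N]$, and the correct nodes must acquire distinct identities in a smaller namespace. A solution is *strong* if that namespace is $[n]$. It is *order preserving* if the new identities are ordered like the old ones. The problem is only interesting when the participants do not know who is present. This also rules out the standard methods for scalable Byzantine fault tolerance, which assign roles by identity and send messages to designated nodes.

We use the model of Augustine, King, Molla, Pandurangan, and Saia [2], also known as $KT_0$. The network is complete and synchronous. A node knows its own identity, $n$, and $N\le n^{O(1)}$. It has a port to every node, including itself, but does not know where the other ports lead. The receiver of a message learns the true identity of its immediate sender. Nothing else is authenticated, so forwarded messages can be fabricated.

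Before the execution, an adversary chooses the identities, the wiring of the ports, and $f<(1/3-\delta)n$ Byzantine nodes. Here $\delta>0$ is a known constant and $f$ is unknown. The adversary is rushing and computationally unbounded, and it sees all states and past coin flips. The cost of an algorithm is the number of bits sent by correct nodes.

Augustine et al. asked whether Byzantine protocols in this model can have subquadratic cost. They solved consensus for $f\le(1/4-\delta)n$ with $\tilde O(n+\min\{n^2,T\})$ bits, where $T$ is the amount the faulty nodes send and $\tilde O$ hides polylogarithmic factors. Bai, Fu, Wang, and Zheng [3] elect a committee for $f<(1/3-\delta)n$ with $\tilde O(n+\min\{nf,T\})$ bits. Using signatures, they obtain renaming at the same cost. Both bounds are quadratic when linearly many faulty nodes write to everybody. This leaves the question: *can renaming and consensus be solved in this model with subquadratic cost, however much the faulty nodes send?*

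### 1.1 Results and Contribution

The answer is yes. Each result below holds with any of the following three cost profiles.

| Profile | Bits per link per round | Rounds | Total bits |
|---|---|---|---|
| (A) | $\tilde O(\sqrt n)$ | $\operatorname{polylog} n$ | $\tilde O(n^{3/2})$ |
| (B) | $O(\log n)$ | $\tilde O(\sqrt n)$ | $\tilde O(n^{3/2})$ |
| (C) | $O(\log n)$ | $\operatorname{polylog} n$ | $\tilde O(n^{7/4})$ |

Profile (C) has the bandwidth and polylogarithmic running time of [2, 3].

**High-level strategy: Elect first, announce later.** In [2, 3], volunteers announce themselves to everybody. All faulty nodes can volunteer, so $\Omega(f)$ correct volunteers are needed, at a cost of $n$ each. We instead hold elections among nodes that mostly never communicate directly. Only the last $\tilde O(\sqrt n)$ survivors announce their candidacy.

**Contribution I: Committee election under flooding.**

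**Theorem 1.1.** *In the model above, for each of (A), (B), and (C), there is an algorithm with the following guarantee. With high probability it meets that profile, and all correct nodes output the same list of $r=\operatorname{polylog} n$ entries. At least $(2/3+\delta/2)r$ entries, counted with repetition, are identities of correct nodes. All correct nodes stop in the same round.*

The committee of [3] can have $\Theta(f)$ members, and nodes may disagree on its membership. Ours is small and common.

**Contribution II: Renaming and consensus.** Given this committee, both problems need only $\tilde O(n)$ more bits.

**Theorem 1.2.** *In the same model, strong order-preserving renaming can be solved with high probability within each of (A), (B), and (C).*

**Theorem 1.3.** *In the same model, binary Byzantine consensus can be solved with high probability within each of (A), (B), and (C).*

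These results concern communication and rounds. One decoding step uses exhaustive search, and the logarithmic factors are large. The algorithms also use fixed combinatorial objects that nodes can find by exhaustive search. These are not shared randomness: the adversary knows them before it chooses anything. When $f$ or $T$ is small, the bound of [3] is lower than ours.

### 1.2 Related Work

**Renaming.** Early Byzantine renaming algorithms, such as those of Okun, Barak, and Gafni [4], use all-to-all communication. Near-linear cost is known with shared randomness, first in $\tilde O(f)$ rounds [5] and then in polylogarithmically many [3]. The closest result to Theorem 1.2 is the signature-based $\tilde O(n+\min\{nf,T\})$ algorithm of [3].

**Committee election and consensus.** When nodes know their neighbors' identities, the tournament of King, Saia, Sanwalani, and Vee [6] leads to subquadratic consensus [7, 8, 9]. Without this knowledge, Kumar and Molla [10] obtain near-linear cost from a public-key infrastructure and a global coin. Augustine et al. [2] prove an $\Omega(n^{3/2})$ lower bound for algorithms that never err. Our exponent is the same, but our algorithms may err, so we do not claim optimality.

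We will have to communicate over sparse random graphs of unknown topology. Upfal [11] tolerates linearly many faults on a known expander. Augustine, Dufoulon, and Pandurangan [12] handle unknown expanders with a sublinear number of faults.

**Borrowed ideas.** We use the tournament paradigm [6], Feige's lightest-bin election [13], phase-king consensus [14], and random Cayley graphs [15]. Checking claims at random ports appears in [2, 3], and relaying long messages through other nodes appears in [3]. Our last stage adapts the labelled requests of King and Saia [7]. Testing untrusted hypotheses against a small sample resembles semi-verified learning [16]. The new ingredients are the publishing primitive of Section 4 and a tournament that tolerates its adaptively placed errors.

## 2 Technical Overview

**Teams.** A public rule places identities in teams of size $\tilde\Theta(g)$. Whatever the identities are, most teams have a two-thirds correct majority. A node meets polylogarithmically many random teammates by probing $\tilde O(n/g)$ ports. It answers only teammates, so flooding costs it $\tilde O(g)$. The two costs balance at $g=\sqrt n$. Forwarding along these contacts is unreliable, because the paths are long and nearly all contain a faulty node.

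**Audited publishing.** Each member first records the values of the teammates it meets. A few volunteer *collectors* gather all the records and distribute them as tables. Nearly all collectors may be faulty, so each member tests the tables against a fresh sample. Because the sample also contains liars, passing only shows that a third of a table is genuine.

This turns out to be enough. Any constant fraction of the genuine records mentions almost every correct value. A member therefore believes a set of values only if *every* third of some accepted table supports almost all of them. The true values pass this test, and a set with many false values cannot.

**Shrinking the population.** The adversary can aim the remaining errors at any small set of members. So no small set may be important until it can afford to broadcast. We keep the team size fixed and reduce the number of teams. Small groups within each team elect batches, and every new team combines batches from many old teams. The teams are indexed by an abelian group. Commutativity gives neighboring new teams many parallel routes for learning each other's membership.

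**Finishing.** A node surrounded by faulty teammates may wrongly believe that it has reached the last team. If all such nodes broadcast, the cost is nearly quadratic again. We therefore report the last team's membership back to the population, and a node joins the playoff only after a sample of the whole network confirms it.

## 3 Preliminary

We assume that $n$ is sufficiently large. "With high probability" (w.h.p.) means with failure probability $n^{-\omega(1)}$. We take union bounds over polynomially many such events without comment.

### 3.1 Parameters and Fixed Objects

Let $K$ be the power of two with $\log n\le K<2\log n$, and set
$$\epsilon=1/K,\quad \gamma=\epsilon^{10},\quad D=K^{13},\quad w=K^4,\quad r=KDw,\quad R=r^3,\quad \eta=\gamma\epsilon/(8R).$$
Let $g=K^{H'}$ be the largest power of $K$ that is at most $\sqrt n$ for (A) and (B), or at most $n^{1/4}$ for (C). Let $m=K^H$ be the least power of $K$ with $mg\ge nK^{22}$. Set
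$$G=rg,\qquad \Lambda=rmg/n,\qquad d=K^2rR\Lambda/\eta^2,\qquad \pi=d/G.$$
Then $\Lambda$ and $d$ are polylogarithmic, $\pi=\tilde O(1/g)$, and $(H+H')\epsilon=O(1/\log\log n)$.

There are *levels* $h=H,\dots,0$. Level $H$ is the *base* and level $0$ is the *top*. The *teams* of level $h$ are indexed by $A_h=\mathbb F_K^h$. Team $a$ has one *group* $(a,p)$ in each *column* $p\in[g]$. A base group has $R$ *seats*, and any other group has $r$.

Suppose identities have been assigned base seats. A base group is *fair* if at most $r$ nodes sit in it, no two share a seat, and at least $(1-2\epsilon)r(n-f)/n$ are correct. A base team is *fair* if its group sizes sum to at most $G$ and all but $\gamma g$ of its groups are fair.

**Lemma 3.1.** *There is a fixed seating that gives every identity in $[N]$ at most $\Lambda$ base seats, at most one per group, with the following property. For every choice of $n$ identities and of the faulty nodes, all but a $\gamma$ fraction of the base teams are fair.*

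Given shifts $s_1,\dots,s_D\in A_h$, the *feeders* of $j\in A_h$ are
$$F_\iota(j)=(j+s_i,z)\in A_{h+1},\qquad \iota=(i,z)\in[D]\times\mathbb F_K.$$
We count feeders by their index $\iota$.

**Lemma 3.2.** *For each $h<\max\{H,H'\}$ there are shifts with the following property. If $X\subseteq A_{h+1}$ has density at most $\epsilon/2$, then for all but a $\gamma$ fraction of $j\in A_h$, at most an $\epsilon$ fraction of the feeders of $j$ lie in $X$.*

**Lemma 3.3.** *Consider at most $R$ seats that exchange messages in rounds. Suppose at most $r$ of them are ever heard from, and more than $2r/3$ are correct and hear one another reliably. In $3R$ rounds the correct seats can agree on a value. If their inputs are equal, that input is both the output and the content of every correct message.*

These three lemmas are standard in kind and are proved in the appendix.

### 3.2 Agents, Views, and Sampling

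A node runs one *agent* for each of its base seats. The *name* of an agent consists of its node's identity and its base group. Its column is the column of that group. Messages carry names, which receivers check against the sender's identity and the seating. Receivers discard malformed messages and keep one message per name in each step of a call. Thus a faulty node also controls at most $\Lambda$ agents. "Agent" always means an agent of one of the $n$ actual nodes. A base seat with no agent is *vacant*.

A correct agent *holds* at most one seat per level, always in its own column. With each seat it keeps *views* of polylogarithmically many teams, including its own. A view lists names against seats. Every view of a base team is the public seating, and any other view lists at most one name per seat. An agent *recognizes* the agents that its view lists. Two correct agents are *acquainted* if each recognizes the other at the seat the other holds.

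If in one step an agent hears from more than $G$ recognized agents of one team, it ignores all of them. Only an unfair base team can trigger this rule.

To *sample*, an agent sends its name on each port independently with probability $\pi$. It then listens for answers on those ports only. Each port accounts for at most $\Lambda$ agents and $d/\Lambda\ge K^2$, so a Chernoff bound gives the following.

**Fact 3.4.** *If a set of $\theta G$ agents, with $\theta\le1$, is fixed before an agent samples, then w.h.p. the sample contains $(\theta\pm\delta/10)d$ of them.*

A correct agent whose current team is not an unfair base team is *close* to a set $Z$ if it is acquainted with all but $10\epsilon G$ agents of $Z$. A set $Z$ of correct agents holding distinct seats of team $a$ is a *core* of $a$ if:

- $|Z|\ge(2/3+0.9\delta)G$;
- no view of $a$ lists more than $G$ agents, or lists two agents at a seat held by $Z$;
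- every agent of $Z$ is close to $Z$.

Since $G-|Z|+10\epsilon G\le(1/3-0.8\delta)G$, we have the following.

**Fact 3.5.** *An agent close to a core $Z$ of $a$ recognizes at most $(1/3-0.8\delta)G$ agents of $a$ outside $Z$.*

## 4 Audited Publishing

In `Publish`, every agent of a team has a value of polylogarithmic length and tries to learn its teammates' values. Put $\kappa=\eta^2g/R$.

> **Figure 1: `Publish` in team $a$.**
>
> 1. *Witness.* Every agent samples. An agent answers those it recognizes in $a$ with its seat and value. The *record* of $y$ is the set of answers $(\sigma,\mathit{val})$ whose sender $y$ recognizes at $\sigma$. A record with more than $2d$ pairs is emptied.
> 2. *Collect.* Every agent becomes a collector with probability $K^2/G$, and if so announces this on all ports. Every agent sends its seat and record to the collectors it recognizes in $a$. A collector forms a table $\mathcal T$, whose entry $\mathcal T(\sigma)$ is a record sent for $\sigma$ by an agent it recognizes there. It sends $\mathcal T$ back to these agents. An agent keeps one table from each recognized collector.
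> 3. *Audit.* Every agent samples afresh. An agent answers those it recognizes in $a$ with its seat and record. Agent $x$ *accepts* $\mathcal T$ if at least $2d/3$ sampled agents answer $(\sigma,\mathcal T(\sigma))$ for a seat $\sigma$ at which $x$ recognizes them.
> 4. *Decode.* A set of entries *supports* a pair if at least $\delta d/4$ of its records contain that pair. A partial assignment $\varphi$ of values to seats is *certified* if, in some accepted table, every set of at least $G/3$ entries supports all but $\kappa$ pairs of $\varphi$. Start with the empty assignment $\mathit{out}_x$. While some certified $\varphi$ is defined on at least $\eta g$ seats where $\mathit{out}_x$ is not, copy those values into $\mathit{out}_x$.

The adversary can place the errors of $\mathit{out}_x$ in $x$'s own column. The next procedure lets $x$ read that column from other agents instead. The reader may belong to another team.

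> **Figure 2: `Lookup` by agent $x$, after `Publish` in team $a$.**
>
> 1. Agent $x$ samples. Each sampled agent $y$ of $a$ that recognizes $x$ answers with $\mathit{out}_y$ restricted to the column of $x$.
> 2. For each seat of that column, $x$ adopts a value reported by more than $d/2$ sampled agents that it recognizes in $a$, if there is one.

**Narrow links.** Tables have $\ell=\tilde\Theta(g)$ bits and are the only long messages. For profile (C) we deliver them with the following code, whose existence is proved in the appendix.

**Lemma 4.1.** *There is a map $E:\{0,1\}^\ell\times[N]\to\{0,1\}^{O(\log n)}$ with the following property. Given any symbols at up to $n$ distinct identities, at most $n^2$ strings $\mathcal T$ have $E(\mathcal T,\cdot)$ agreeing with $2\ell$ or more of them.*

Each node becomes a *mailbox* with probability $1/g$ and announces this on all ports. A collector sends $E(\mathcal T,\mathrm{ID}(u))$ to each announced mailbox $u$. For each recognized collector and each announced mailbox, an agent requests the corresponding symbol independently with probability $8\ell g/n$. A mailbox answers at most $K^2$ requests per agent. The agent treats as received every table that agrees with at least $2\ell$ of the answers for one collector.

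## 5 Analysis for Audited Publishing

Fix a core $Z$ of $a$ before the call. A pair $(\sigma,\mathit{val})$ is *false* if $\sigma$ is vacant, or is held by an agent of $Z$ with a different value. An agent *errs on* a column if its output there contains a false pair or omits a seat held by $Z$.

**Lemma 5.1.** *W.h.p., every $x\in Z$ errs on at most $2\eta g$ columns. This holds for both ways of delivering tables.*

*Proof.* Call an entry *genuine* if it is the record of the agent of $Z$ holding that seat. By Fact 3.4, no record of an agent of $Z$ is emptied. We prove three claims, each holding w.h.p.

**Claim 5.1.1.** *Every table accepted by $x$ has at least $G/3$ genuine entries. Moreover, $x$ accepts a table $\mathcal T^*$ with at most $(1/3-0.8\delta)G$ entries that are not genuine.*

*Proof.* Agent $x$ has polynomially many tables, all fixed before the audit sample. Suppose one has fewer than $G/3$ genuine entries. A matching answer can come only from the owner of a genuine entry or from a recognized agent outside $Z$. By Fact 3.5 there are at most $(2/3-0.8\delta)G$ such agents. By Fact 3.4 the table is rejected.

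Agent $x$ is acquainted with at least $G/2$ agents of $Z$, so w.h.p. one of them, $c$, is a collector. Let $\mathcal T^*$ be its table. Agents of $Z$ contribute only genuine entries, so Fact 3.5, applied to $c$, bounds the other entries.

With direct delivery, $x$ receives $\mathcal T^*$. With mailboxes, each correct node is a mailbox that $x$ asks about $c$ with probability $8\ell/n$, independently. So w.h.p. at least $2\ell$ are. The expected number of requests from $x$ to one mailbox is $\tilde O(g^3/n)=o(1)$, so w.h.p. the limit $K^2$ is not reached. Again $x$ receives $\mathcal T^*$.

At least $|Z|-20\epsilon G\ge(2/3+0.8\delta)G$ agents of $Z$ are acquainted with both $x$ and $c$. Each gives a matching answer if sampled, so $x$ accepts $\mathcal T^*$. ∎

**Claim 5.1.2.** *No set of genuine entries supports a false pair.*

*Proof.* No agent of $Z$ records a pair at a vacant seat. Let $\sigma$ be held by $z\in Z$. If $y\in Z$ records a false pair at $\sigma$, then its view lists exactly one agent at $\sigma$, that agent is not $z$, and $y$ sampled that agent's port. Such a $y$ is not acquainted with $z$. So there are at most $10\epsilon G$ candidates, and each samples the required port independently with probability $\pi$. The mean is at most $10\epsilon d$, and w.h.p. fewer than $\delta d/4$ do so. ∎

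**Claim 5.1.3.** *For every $U\subseteq Z$ with $|U|\ge0.8\delta G$, the records of $U$ support the true pairs of all but $\kappa$ agents of $Z$.*

*Proof.* Fix $U$ and $z\in Z$. At least $\delta G/2$ agents of $U$ are acquainted with $z$. Each records the pair of $z$ if it samples the port of $z$. Fewer than $\delta d/4$ of them sample it with probability at most $e^{-\delta d/16}$.

These events are independent for agents $z$ at different nodes. If more than $\kappa$ agents fail, then at least $\kappa/\Lambda$ agents at different nodes fail. A union bound over $U$ and over this set of agents gives probability at most
$$4^G\exp\left(-\frac{\delta d\kappa}{16\Lambda}\right)=4^Ge^{-\delta K^2G/16}=n^{-\omega(1)}.\qquad∎$$

Any $G/3$ entries of $\mathcal T^*$ include at least $0.8\delta G$ genuine ones. By Claim 5.1.3, the true assignment on the seats of $Z$ is certified. Hence, when decoding stops, fewer than $\eta g$ of those seats are unassigned.

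Conversely, let $\varphi$ be certified by an accepted table. Its genuine entries number at least $G/3$, so they support all but $\kappa$ pairs of $\varphi$. By Claim 5.1.2, $\varphi$ has at most $\kappa$ false pairs. A team has at most $Rg$ seats, so decoding takes at most $R/\eta$ iterations. It therefore copies at most $\kappa R/\eta=\eta g$ false pairs. ∎

A column is *garbled* in a call if more than $\epsilon G$ agents of $Z$ err on it.

**Lemma 5.2.** *W.h.p., a call garbles at most $2\eta g/\epsilon$ columns. If $x$ is close to $Z$ and its column is not garbled, then w.h.p. `Lookup` gives $x$ the value of every agent of $Z$ in that column, and no value for any vacant seat.*

*Proof.* The first statement follows from Lemma 5.1 by counting. For the second, at least $|Z|-11\epsilon G\ge2G/3$ agents are acquainted with $x$ and would answer correctly. By Fact 3.5, at most $(1/3-0.8\delta+\epsilon)G\le G/3$ recognized agents could answer wrongly. Both sets are fixed before $x$ samples, so Fact 3.4 applies. ∎

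## 6 Renaming Algorithm without Signatures or Shared Random Bits

### 6.1 Committee Election

Let $S_h$ be the set of shifts in $A_h$, and define
$$L_0=\{0\},\qquad L_{h+1}=(L_h\times\{0\})\ \cup\ \big((S_h+S_h)\times\mathbb F_K\big).$$
Teams $a,b\in A_h$ are *linked* if $a+b\in L_h$. Groups are linked if their teams are linked and their columns are equal. Every team is linked to itself and to polylogarithmically many others. Because the field has characteristic two:

- any two feeders of one team are linked;
- if $j$ and $j'$ are linked, then so are $F_\iota(j)$ and $F_\iota(j')$.

The *children* of $j$ are the $K$ teams $F_{(1,z)}(j)$. Every team other than the top one has exactly one *parent*.

**The `Minutes` procedure.** One `Publish`, followed by a `Lookup` by all the team's agents, simulates a round of messages inside every group of that team. Using such rounds, each agent sends its group a proposal, consisting of its name and a uniformly random *bin* in $[(K+1)D]$. For each seat in parallel, the group applies Lemma 3.3 to the proposal received, using $\bot$ if there was none. The resulting list is the group's *minutes*.

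The first $D$ bins with at most $w$ entries are the group's *batches* $1,\dots,D$. They exist whenever the minutes have at most $r$ entries, since fewer than $r/w=KD$ bins can then be larger.

A group $(j,p)$ of the next level reserves $w$ seats for each index $\iota=(i,z)$. They go to batch $i$ of $(F_\iota(j),p)$, in the order of the old seats. Each batch has exactly one destination.

**The `Send` procedure.** To send an item from $(b,p)$ to $(a,p)$, the agents of $(b,p)$ publish it. Each agent of $(a,p)$ performs a `Lookup` in $b$ and keeps the item found at more than $r/2$ seats, if any. It publishes what it kept, performs a `Lookup` in $a$, and applies the same rule. Parallel transfers share the calls to `Publish`, and each item has its own majority vote.

> **Figure 3: `Shrink`, from level $h+1$ to level $h$.**
>
> 1. Every group computes its minutes.
> 2. Every group sends its minutes to all linked groups. It then sends them all the minutes it has received.
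> 3. Every agent publishes what it received in Step 2. From its own output, for each column and item, it takes the version found at more than $r/2$ seats.
> 4. An agent whose seat is in a batch takes its new seat, in a team $j$ say. For each $j'$ linked to $j$, it fills the seats of index $\iota$ in its view of $j'$ from the minutes of $F_\iota(j')$ *as relayed by* $F_\iota(j)$. It forms views of the children of $j$ from their directly sent minutes, unless they are base teams.
> 5. For its old seat, every agent forms a view of its parent $j$ by the rule of Step 4 with $j'=j$.

> **Figure 4: `CommitteeElection`.**
>
> 1. *Shrink.* Run `Shrink` for $h=H-1,\dots,0$.
> 2. *Report.* Each top group computes its minutes. Their list of names is the *roster* of its column. Rosters travel from parents to children by `Send`. The base agents publish the rosters they receive and read their outputs as in Step 3 of `Shrink`. Each node adopts the $g$ rosters of one of its agents, chosen uniformly.
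> 3. *Confirm.* Each node samples at rate $\pi$. A node answers those that appear in its rosters. A node is *confirmed* if more than $\pi n/2$ sampled ports answer. A confirmed node asks each port for the roster of an independent uniform column, and again nodes answer only those in their rosters. For each column, it gives its agents the roster returned by a majority of the ports asked.
> 4. *Playoff.* Identify the $g$ top groups with $A_{H'}$. Only agents of confirmed nodes that hold top seats take part. They send every message on all ports, and a listener attributes it to a seat only if it lists the sender there. Each group computes new minutes over these direct links and announces them. Every node and agent takes the minutes announced by more than $r/2$ seats of the group. The batches fill the groups indexed by $A_{H'-1}$, by the feeder rule, and this repeats down to $A_0$. The last group announces its minutes. The identities in them form a node's *tentative list*.
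> 5. *Spread.* Let $q$ be the power of two in $(\sqrt n/2,\sqrt n]$.
>    - (i) Each node independently gives each port at most one label, choosing each $z\in[q]$ with probability $K^2/n$. It sends the labels on their ports.
>    - (ii) Afterwards, each confirmed node draws $K^2$ functions $\chi:[N]\to[q]$ independently from a pairwise independent family, and sends them on all ports.
>    - (iii) For each $\chi$ received from a node on its tentative list, $u$ considers the nodes $v$ that sent it the label $\chi(\mathrm{ID}(v))$. If there are at most $200n/q$ of them, $u$ sends them its tentative list.
>    - (iv) A node outputs a list that, for some label, came from more than $K^2/2$ of its ports with that label.

### 6.2 Distribute New Identities

A node now plays every seat of the committee that lists its identity.

> **Figure 5: `Renaming`.**
>
> 1. Committee members announce themselves on all ports, and every node greets them.
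> 2. For each $x\in[N]$ in parallel, the committee runs binary consensus by Lemma 3.3. A member's input is $1$ if identity $x$ greeted it, and $0$ otherwise. Let $V^*$ be the set of identities with outcome $1$.
> 3. Members send each node its rank in $V^*$. A node adopts the rank it receives from more than $r/2$ seats.

In Step 2, messages equal to $0$ are left implicit. The remaining messages from one seat to another are packed into polynomials of degree less than $n/3$, over a prime field of size in $(N,2N]$. For each polynomial $P$, the sender gives $P(\mathrm{ID}(u))$ to every node $u$ that greeted it, and $u$ forwards this value. The receiver takes the polynomial that agrees with more than $2n/3$ of the forwarded values. This is ordinary Reed–Solomon coding.

## 7 Analysis for the Renaming Algorithm

### 7.1 Correctness of the committee election process

A team calls `Publish` at most $4R$ times in the whole execution. By Lemma 5.2 and the choice of $\eta$, a team with a core garbles at most $\gamma g$ columns in total. Put
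$$\alpha_h=(2/3+\delta)(1-3\epsilon)^{H-h+1}=2/3+\delta-o(1).$$

The following lemma singles out the groups and agents on which the analysis relies. The nodes do not know these sets.

**Lemma 7.1.** *W.h.p., at the start of each level $h$ there is a set of* ready *groups and a set of* live *agents with the properties below. Live agents are correct and hold distinct seats in ready groups.*

*(a) A ready group has at most $r$ non-vacant seats and at least $\alpha_hr$ live agents.*

*(b) If a team has a ready group, then all but $2\epsilon g$ of its groups are ready, and its live agents form a core.*

*(c) If $(a,p)$ and $(b,p)$ are ready and linked, then all but $\epsilon r$ live agents of $(a,p)$ are close to the core of $b$.*

*(d) Outside a set of at most $2(H-h+1)\epsilon^5g$* lost *columns, at most an $\epsilon^4$ fraction of the groups in each column are not ready.*

*Proof.* At the base, let the fair groups of fair teams be ready, and let their correct agents be live. Views are public, so (a)–(c) hold. At most a $2\gamma$ fraction of all groups are not ready, and Markov's inequality gives (d).

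Assume the lemma for level $h+1$. Call a ready group of that level *intact* if its team does not garble its column during `Shrink`. A team with a ready group has at most $3\epsilon g$ groups that are not intact.

**Claim 7.1.1.** *The live agents of an intact group compute the same minutes, which include their proposals. Each batch contains at least $(1-2\epsilon)\alpha_{h+1}w$ live agents. An item that they all send to a linked intact group reaches all live agents of that group.*

*Proof.* By Lemma 5.2, live agents hear one another and vacant seats are silent. So Lemma 3.3 applies, and the minutes have at most $r$ entries.

Bins are chosen after the live agents are determined. In a ready group, a bin receives at least $\alpha_{h+1}r/((K+1)D)\ge(1-\epsilon)\alpha_{h+1}w$ live agents in expectation. Since $\epsilon^2w=K^2$, a Chernoff bound gives the stated count for every bin at once.

In `Send`, by (c) and Lemma 5.2, at least $(\alpha_{h+1}-\epsilon)r>r/2$ live receivers obtain the item from the first lookup. All live receivers then obtain it from the second. No competing version can appear at more than $r/2$ seats, as at most $r$ seats are non-vacant. ∎

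Call the live agents in the batches of intact groups *promoted*. The *bad columns* of a live agent are those on which it errs in Step 3 of `Shrink`. There are at most $2\eta g$ of them. At level $h$, define the following.

- Group $(j,p)$ is *well fed* if $(F_\iota(j),p)$ is intact for all but an $\epsilon$ fraction of the indices $\iota$.
- Team $j$ is *healthy* if all but $\epsilon g$ of its groups are well fed.
- Group $(j,p)$ is *blurred* if $p$ is bad for more than $\epsilon G$ promoted agents of $j$. A team has at most $2\eta g/\epsilon\le\gamma g$ blurred groups.

A group of level $h$ is ready if it is well fed, not blurred, and in a healthy team. Its promoted agents are live. There are at least $(1-\epsilon)(1-2\epsilon)\alpha_{h+1}r\ge\alpha_hr$ of them, which proves (a). A healthy team has at most $2\epsilon g$ groups that are not ready, and so at least $(1-2\epsilon)\alpha_hG\ge(2/3+0.9\delta)G$ live agents. For (b) and (c), it remains to prove closeness.

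**Claim 7.1.2.** *Let $(j,p)$ and $(j',p)$ be ready and linked, and let $x$ be live in $(j,p)$ at a seat of index $\iota$. If $(F_\iota(j'),p)$ is intact, then $x$ is close to the set of live agents of $j'$. Also, if $a$ is a child of $j$ and $(a,p)$ is intact, then every live agent of $(a,p)$ is close to the set of live agents of $j$.*

*Proof.* Let $x$ come from the feeder $a_x$ of $j$. Consider a live seat of $j'$ with column $p'$ and index $\iota'$. It was filled by the intact group $(F_{\iota'}(j'),p')$, whose minutes reach $x$ along the route
$$F_{\iota'}(j')\ \to\ F_{\iota'}(j)\ \to\ a_x.$$
By Claim 7.1.1, $x$ lists the right agent at this seat unless one of the following occurs.

- $(F_{\iota'}(j),p')$ is not intact. As $j$ is healthy, this affects at most $2\epsilon G$ seats.
- $(a_x,p')$ is not intact. This affects at most $3\epsilon G$ seats.
- $p'$ is bad for $x$. This affects at most $2\eta G$ seats.

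So $x$ recognizes all but $6\epsilon G$ live agents of $j'$.

Conversely, let $y$ be live in $j'$ and come from the feeder $a_y$. It learns about the seat of $x$ along $F_\iota(j)\to F_\iota(j')\to a_y$, in column $p$. The first two groups on this route are intact. So $y$ recognizes $x$ unless $(a_y,p)$ is not intact or $p$ is bad for $y$. As $(j',p)$ is well fed and not blurred, each exception covers at most $\epsilon G$ agents. Thus $x$ is acquainted with all but $8\epsilon G$ live agents of $j'$.

For a live agent of $(a,p)$, the first count applies with $j'=j$ and $a_x=a$. The second applies with the direct route $a\to a_y$, and is unnecessary if $a$ is a base team. ∎

When $j'=j$, the hypothesis on $\iota$ holds for every live $x$, which completes (b). For general $j'$ it excludes at most $\epsilon r$ seats, which proves (c).

For (d), add a column to the lost ones if more than an $\epsilon^5$ fraction of its old groups are ready but not intact. Also add it if more than an $\epsilon^5$ fraction of its new groups are blurred. Each rule adds at most $\gamma g/\epsilon^5=\epsilon^5g$ columns.

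In any other column, the groups that are not intact have density at most $\epsilon^4+\epsilon^5\le\epsilon/2$. By Lemma 3.2, at most a $\gamma$ fraction of its new groups are not well fed. Fewer than $\epsilon g/2$ columns are lost, so by Markov's inequality at most a $2\gamma/\epsilon$ fraction of the teams are unhealthy. The fraction of groups in this column that are not ready is therefore at most $\gamma+2\gamma/\epsilon+\epsilon^5\le\epsilon^4$. ∎

Say that a roster for column $p$ is *right* if the top group of $p$ is ready, its column is never garbled at the top, and the roster is the one its live agents computed. A correct agent or node is *informed* if, after *Report*, all but $\epsilon^2g/4$ of its rosters are right.

**Lemma 7.2.** *W.h.p., at least $(2/3+\delta/2)n$ nodes are informed.*

*Proof.* At each level, the fraction of groups that are not ready, or whose team ever garbles their column, is at most $\epsilon^4+2(H+1)\epsilon^5+\gamma\le2\epsilon^4$. Call a base group *reached* if neither it nor any ancestor in its column is such a group. The ancestors of a uniform base group are uniform in their levels. So all but a $2(H+1)\epsilon^4\le\epsilon^3$ fraction of the base groups are reached.

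By the second part of Claim 7.1.2, the proof for `Send` also applies from parent to child. Hence the live agents of a reached group receive the right roster.

At most an $8\epsilon$ fraction of the base teams have more than $\epsilon^2g/8$ unreached groups. In every other team, Lemma 5.1 shows that all live agents are informed. By fairness, the number of informed agents is at least
$$(1-8\epsilon-2\gamma)\,mg\,(1-2\epsilon)\,r\,\frac{n-f}{n}\ \ge\ (1-11\epsilon)\Lambda(n-f).$$
Each node chooses independently among at most $\Lambda$ agents. So w.h.p. at least $(1-12\epsilon)(n-f)\ge(2/3+\delta/2)n$ nodes are informed. ∎

**Lemma 7.3.** *W.h.p., at most $7G$ correct nodes are confirmed, and all informed nodes obtain the same tentative list. At least $(2/3+\delta/2)r$ of its entries are identities of confirmed correct nodes.*

*Proof.* Suppose a correct node appears in the rosters of fewer than $n/7$ correct nodes. Then fewer than $10n/21$ nodes could answer it, and w.h.p. it is not confirmed. Each node's rosters have at most $G$ entries, so at most $7G$ nodes appear more often.

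Call a top group *good* if its roster is right at all but $\epsilon n$ informed nodes. By counting, at most $\epsilon g/4$ groups are not good. Let $x$ be live in a good group, and let $p$ be the column of any good group. At least $(2/3+\delta/2-2\epsilon)n\ge2n/3$ nodes both list $x$ and hold the right roster for $p$. By Chernoff bounds, the node of $x$ is confirmed and obtains this roster; about $n/g\ge\sqrt n$ ports are asked for it. Hence the live agents of good groups all recognize one another.

In the playoff, call a new group good if all but an $\epsilon$ fraction of its feeders are good. Its live agents are those promoted from the live agents of good groups. Inductively, Lemma 3.3 applies in each good group, and the live agents of all good groups learn its minutes. They therefore recognize one another at the next level. As in Lemma 7.1, the guaranteed live fraction shrinks by a factor $1-3\epsilon$ per level. It stays above $2/3+\delta/2$ because $(H+H')\epsilon=o(1)$.

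Fix an informed node $v$. Say that $v$ *follows* a group if the group is good and $v$ lists more than $r/2$ of its live agents at their seats. In that case $v$ learns its minutes. Initially $v$ follows all but a fraction $\epsilon/4+\epsilon^2/4\le\epsilon/2$ of the groups.

If $v$ follows all but an $\epsilon$ fraction of the feeders of a new group, then that group is good. Moreover, $v$ lists at least $(1-3\epsilon)2r/3>r/2$ of its live agents, so $v$ follows it. By Lemma 3.2, $v$ follows all but a $\gamma\le\epsilon/2$ fraction of the groups at every later level. In particular it follows the single last group, whose minutes have the stated property. ∎

**Lemma 7.4.** *W.h.p., every correct node outputs the tentative list of the informed nodes.*

*Proof.* Fix a correct node $v$. The informed nodes are determined before the labels are chosen. So w.h.p., for every label, at least $0.6K^2$ of the ports with that label lead to informed nodes, and fewer than $K^2/2$ lead elsewhere. Thus $v$ cannot output another list.

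Now fix all labels sent in Step (i), including those of faulty nodes. Let $\chi$ be drawn by a confirmed correct node on the list, and condition on $z=\chi(\mathrm{ID}(v))$. Let $u$ be an informed node to which $v$ sent $z$. By pairwise independence, the expected number of requests at $u$ that match $\chi$ is at most $1+n/q\le2n/q$. So $u$ declines with probability at most $1/100$.

By Markov's inequality, with probability at least $9/10$, at most a tenth of these nodes decline. Then $v$ receives at least $0.54K^2$ copies of the list under label $z$. There are $K^2$ independent functions $\chi$, so w.h.p. one succeeds. ∎

### 7.2 Correctness of the renaming process

**Lemma 7.5.** *Suppose all correct nodes hold the same list of $r$ entries, more than $2r/3$ of which are identities of correct nodes. Then `Renaming` solves strong order-preserving renaming with $\tilde O(n)$ bits, in polylogarithmically many rounds on $O(\log n)$-bit links.*

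*Proof.* A polynomial sent between correct members agrees with the values forwarded by all correct nodes. Any other polynomial of degree less than $n/3$ agrees with fewer than $n/3$ correct nodes and fewer than $n/3$ faulty ones. So correct members hear one another reliably, and Lemma 3.3 gives a common $V^*$.

The identity of a correct node has input $1$ at every correct member. An identity that belongs to no node has input $0$ at every correct member. Hence $V^*$ contains all correct identities and $|V^*|\le n$. The ranks are thus distinct, order preserving, and in $[n]$, and each correct node adopts its own.

By Lemma 3.3, all correct messages about nonexistent identities equal $0$. So in each round, a correct seat has $O(n\log n)$ bits for each other seat, which fit in $O(1)$ polynomials. Each node forwards $O(r^2)$ field elements per round of consensus. ∎

### 7.3 Complexity analysis

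**Lemma 7.6.** *W.h.p., `CommitteeElection` sends $\tilde O(n^2/g+ng+n^{3/2})$ bits, plus $\tilde O(ng^3)$ if it uses mailboxes. It has polylogarithmically many steps. Apart from directly delivered tables, a correct node sends polylogarithmically many bits per link in each step.*

*Proof.* A node runs at most $\Lambda$ agents. Each holds at most one seat per level and takes part in polylogarithmically many calls. This is true whether or not the agent is live.

In one call, an agent samples $\tilde O(n/g)$ ports. It sends $\tilde O(g)$ short answers and records, because it responds to at most $G$ agents of any team. W.h.p. there are $\tilde O(n/g)$ correct collectors in total. Each sends $n$ announcements and at most $G$ tables of $\tilde O(g)$ bits. These costs sum to $\tilde O(n^2/g+ng)$.

With mailboxes, w.h.p. an agent makes $\tilde O(G\ell g)=\tilde O(g^3)$ requests, at most $K^2$ per port. There are $\tilde O(n/g)$ correct mailboxes and collectors, and each sends polylogarithmically many bits per port.

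In *Confirm*, a node samples $\tilde O(n/g)$ ports and answers at most $G$ nodes. By Lemma 7.3, the messages that confirmed nodes send on all ports total $\tilde O(nG)$ bits. The rest of *Spread* costs $\tilde O(\sqrt n)$ bits per node. ∎

### 7.4 Proof of main theorems

*Proof of Theorem 1.1.* Correctness follows from Lemmas 7.3 and 7.4, and the schedule is fixed in advance. With $g=\tilde\Theta(\sqrt n)$ and direct delivery, Lemma 7.6 gives (A). Splitting each message into $O(\log n)$-bit pieces gives (B). With $g=\tilde\Theta(n^{1/4})$ and mailboxes, the total is $\tilde O(n^{7/4})$. All messages are then short, so splitting them gives (C). ∎

*Proof of Theorem 1.2.* Combine Theorem 1.1 with Lemma 7.5. ∎

*Proof of Theorem 1.3.* Elect the committee and let its members announce themselves. Every node sends them its input. Each member takes the majority bit, and the members apply Lemma 3.3. They announce the outcome, and each node adopts the bit sent by more than $r/2$ seats. All correct nodes agree. If their inputs were equal, that input was the majority bit at every correct member, so it is the outcome. The additional cost is $\tilde O(n)$ bits and polylogarithmically many rounds. ∎

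## Appendix

### A Existence of the Fixed Objects

*Proof of Lemma 3.1.* Place each identity in each base group independently with probability $(1-\epsilon)r/n$, at a uniform seat. An identity has $(1-\epsilon)\Lambda$ seats in expectation, so with probability $1-o(1)$ none has more than $\Lambda$.

Fix the $n$ identities and the faulty nodes. A group is unfair with probability at most $e^{-\Omega(\epsilon^2r)}+r^2/R\le\gamma/2$, independently of other groups. A team is therefore unfair with probability $e^{-\Omega(\gamma g)}$, independently of other teams. More than $\gamma m$ teams are unfair with probability at most $2^me^{-\Omega(\gamma^2gm)}=e^{-\Omega(nK^2)}$. There are only $(2N)^n=e^{O(nK)}$ choices of identities and faulty nodes. ∎

*Proof of Lemma 3.2.* Choose the shifts uniformly and put $\lambda^2=\gamma\epsilon/2$. By Hoeffding's inequality, a nontrivial character of $A_h$ averages to more than $\lambda$ in absolute value over the shifts with probability at most $2e^{-K^2/4}$. There are at most $n$ characters, so some choice avoids this for all of them.

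Let $\phi(a)$ be the fraction of $z$ with $(a,z)\in X$. The fraction of feeders of $j$ in $X$ is $\psi(j)=\frac1D\sum_i\phi(j+s_i)$. Its mean is at most $\epsilon/2$. By Parseval's identity, its variance is at most $\lambda^2\operatorname{Var}\phi\le\lambda^2\epsilon/2$. Chebyshev's inequality gives $\Pr[\psi>\epsilon]\le2\lambda^2/\epsilon=\gamma$. ∎

*Proof of Lemma 4.1.* Choose $E$ uniformly, with symbols of $\lceil\log_2 2n\rceil$ bits. For fixed received symbols, a string has $2\ell$ agreements with probability at most $n^{2\ell}(2n)^{-2\ell}=4^{-\ell}$, independently of other strings. So $n^2$ strings do with probability at most $(2^\ell4^{-\ell})^{n^2}\le2^{-n^2}$. There are only $2^{O(n\log n)}$ possible sets of received symbols. ∎

### B Consensus with Vacant Seats

*Proof of Lemma 3.3.* We run the phase-king algorithm [14], with one three-round phase for each seat as king.

1. Every seat sends its value.
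2. A seat that received one value from more than $2r/3$ seats proposes it. A seat adopts a value proposed by more than $r/3$ seats. It is *firm* if more than $2r/3$ seats proposed that value.
3. The king sends its value, and seats that are not firm adopt it.

At most $r$ seats are ever heard from, and fewer than $r/3$ of them are faulty. So any two sets of more than $2r/3$ senders share a correct seat, and all correct proposals in a phase are equal. Only that value can be adopted in the second round.

If a correct seat is firm, then more than $r/3$ correct seats proposed its value, and all correct seats adopt it. A phase with a correct king therefore ends in agreement. If the correct seats start a phase with the same value, they all send it, propose it, and become firm. ∎
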